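# Z-Score Gradient Filtering Can Collapse a Wide Network to One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

ZSharp is a variant of Sharpness-Aware Minimization (SAM) whose ascent step keeps the $k$ gradient entries with the largest absolute Z-scores. Its analysis concerns convergence to stationary points. We show that this cannot be strengthened to avoidance of strict saddles, however small the steps and the radius are. Nearly equal neurons have nearly tied Z-scores, and when the width $m$ does not divide $k$, the threshold splits a tie. Under explicit nondegeneracy conditions, this pulls the neurons together. With SGD as base optimizer, small square-summable steps and a small, slowly varying radius, neurons that start within a small multiple of the radius merge with high probability. The order of this distance is optimal. When $m$ divides $k$ and there are no other ties, the same saddles are avoided.

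We verify the conditions for two-layer networks with fixed output weights, high-dimensional Gaussian inputs and any fixed batch size. With a leaky softplus activation and almost any labels, a small random initialization collapses to one neuron. With a quadratic activation and a duplicated-neuron initialization, we give a problem in dimension $n$ on which the test risk of unnormalized SAM tends to zero, while ZSharp retains at least a fraction $\frac23(1-\frac1n)$ of the risk of the zero predictor.

## 1 Introduction

Neural networks with interchangeable hidden units have stationary points at which all units coincide [13, 14]. Such a point represents a network of width one. It is often a strict saddle, meaning that its Hessian has a negative eigenvalue. Randomly initialized gradient methods with small steps avoid strict saddles [10, 11].

SAM [2] evaluates the gradient after an ascent step. Yun [1] proposed ZSharp, which restricts that step to the entries whose layer-wise Z-scores exceed a percentile. From a bound on the gradient norm, that paper concludes that filtering leaves the convergence behavior of SAM intact.

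**Existing Problem.** A gradient bound does not distinguish a minimizer from a saddle. Known mechanisms that make a saddle attracting need a hyperparameter that is large relative to the negative curvature: the effective ascent radius [7], or the ratio of step size to batch size [9]. One might therefore expect ZSharp with small steps and a small radius to avoid saddles, as SAM does.

**Our idea.** If $m$ neurons nearly coincide, their gradient entries form groups of $m$ nearly equal numbers. When $m\nmid k$, the filter cuts through one group, and arbitrarily small differences between neurons decide which members are kept. We show that the resulting force points toward equality and does not weaken as the neurons approach each other. The repulsion of the saddle does weaken, so the filter wins at short distances.

Theorem 1 proves this collapse for permutation-invariant losses under three assumptions, for small schedules and nearly equal initial neurons. It covers both normalized and unnormalized ascent. Theorem 2 shows that neither the divisibility condition nor the order of the initial distance can be improved. Section 4 verifies the assumptions for two-layer networks with fixed output weights and gives the separation in test risk.

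## 2 Methodology

**Preliminaries.** The parameters form a matrix $W\in\mathbb R^{m\times n}$ with $m\ge2$. Row $j$ holds the parameters of neuron $j$, and the columns are partitioned into layers. The loss is $L=\frac1N\sum_iL_i$, where each $L_i$ is $C^\infty$ and invariant under permutations of the rows.

A batch $B$ consists of $b$ indices sampled uniformly with replacement. Its average loss is $L_B$, and $G_B=\nabla L_B$. The batches $B_0,B_1,\dots$ are independent. Norms are Euclidean or Frobenius, and "almost every" refers to Lebesgue measure.

### 2.1 Filtered Sharpness-Aware Minimization

An entry of $G$ in layer $l$ has Z-score $z_{jp}(G)=(G_{jp}-\mu_l(G))/\sigma_l(G)$, where $\mu_l$ and $\sigma_l$ are the mean and standard deviation of that layer. We set $z=0$ on a constant layer.

For $1\le k<mn$, the filter $F(G)$ keeps the entries whose $|z|$ strictly exceeds the $(k+1)$-st largest value of $|z|$, and sets the others to zero. With a linearly interpolated percentile $Q_p$, this is the rule of [1] for $k=\lceil(1-Q_p)(mn-1)\rceil$. The iteration is

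$$
W_{t+1}=W_t-\eta_tG_{B_t}(W_t+r_tV_t),\qquad V_t=\psi\big(F(G_{B_t}(W_t))\big).\tag{1}
$$

Here $\psi(V)=V/(\|V\|+\delta)$ with fixed $\delta>0$, as in the algorithm of [1], or $\psi(V)=V$, as in its analysis. Taking $F$ to be the identity gives SAM. The descent step starts from $W_t$, as in Section 2 of [1] and its descent proof. The theorem statements there print the perturbed point instead.

Fix any $\kappa\ge1$. A schedule with positive steps is **$c$-small** if

$$
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2\le c,\qquad r_0\le c,\qquad0<r_{t+1}\le r_t\le(1+\kappa\eta_t)r_{t+1}.
$$

Constant radii are allowed, and the radius may be arbitrarily small compared with the steps. The schedule $\eta_t=r_t=1/(t+t_0)$ is $c$-small for large $t_0$. It also meets the summability conditions in the corollary of [1].

### 2.2 Mean and Spread of the Neurons

Let $P=I-\frac1m\mathbf 1\mathbf 1^\top$ and write

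$$
W=\mathbf 1u^\top+D,\qquad u=\tfrac1mW^\top\mathbf 1,\qquad D=PW.
$$

We call $u$ the mean and $D$ the spread. The one-neuron loss is $\ell(u)=L(\mathbf 1u^\top)/m$.

By symmetry, $G_B(\mathbf 1u^\top)=\mathbf 1h_B(u)^\top$ for a vector $h_B(u)$, and $\mathbb E_Bh_B=\nabla\ell$. The Hessian of $L_B$ at $\mathbf 1u^\top$ has one common diagonal $n\times n$ block and one common off-diagonal block. Let $A_B(u)$ be the first minus the second. This matrix is symmetric, and $A=\mathbb E_BA_B$ is the splitting matrix of [14, 15].

Write $k=qm+s$ with $0\le s<m$. For $h\in\mathbb R^n$, let $\mu_l(h)$, $\sigma_l(h)$ and $z_p(h)$ denote the statistics of $\mathbf 1h^\top$. Let $\theta(h)$ be the $(q+1)$-st largest of $|z_1(h)|,\dots,|z_n(h)|$. Since $qm<k+1\le(q+1)m$, this is the threshold of the filter at $\mathbf 1h^\top$. A column $p$ is **critical** for $h$ if it is the only column with $|z_p(h)|=\theta(h)$.

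## 3 Theoretical Analysis

Proofs are in Appendix C. The vectors $\mathbf e_p$ form the standard basis of $\mathbb R^n$.

**Assumption 1 (A well of the one-neuron loss).** The set $\mathcal K\subset\mathbb R^n$ is compact. For some $\lambda$, we have $\ell<\lambda$ in its interior, while $\ell=\lambda$ and $\nabla\ell\ne0$ on its boundary.

**Assumption 2 (The threshold exceeds the layer means).** All vectors $h_B(u)$ with $u\in\mathcal K$ lie in a closed cone whose nonzero elements satisfy $\theta(h)\sigma_l(h)>|\mu_l(h)|$ in every layer. The cone need not be convex.

**Assumption 3 (Spanning).** For each $u\in\mathcal K$, the vectors $A_B(u)\mathbf e_p$ span $\mathbb R^n$, where $(B,p)$ ranges over the pairs with $h_B(u)\ne0$ and $p$ critical for $h_B(u)$.

**Lemma 1.** Uniformly on bounded sets,

$$
G_B(W)=\mathbf 1h_B(u)^\top+O(\|D\|),\qquad PG_B(W)=DA_B(u)+O(\|D\|^2).
$$

**Lemma 2 (Restoring force).** Let $\mathcal K$ be compact, let Assumptions 2 and 3 hold, and suppose $m\nmid k$. There are $\nu,d_0>0$ and a null set $\mathcal N$ such that

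$$
\mathbb E_B\big\langle DA_B(u),\,\psi(F(G_B(W)))\big\rangle\ge\nu\|D\|
$$

whenever $u\in\mathcal K$, $\|D\|\le d_0$ and $W\notin\mathcal N$.

Without the filter, the left side is $O(\|D\|^2)$.

**Lemma 3.** For each $R$ there is $c>0$ with the following property, with or without the filter. Fix a $c$-small schedule, a batch sequence, a time $t$ and a null set $\mathcal N$. The set of $W_0$ for which $\|W_0\|,\dots,\|W_{t-1}\|\le R$ and $W_t\in\mathcal N$ is null.

**Theorem 1 (Collapse).** Let Assumptions 1–3 hold and suppose $m\nmid k$. Fix $u^\circ$ in the interior of $\mathcal K$ and $\varepsilon>0$. There is $c>0$ such that, for every $c$-small schedule and almost every $W_0$ with

$$
\|u_0-u^\circ\|\le c,\qquad\|D_0\|\le cr_0,
$$

the following holds with probability at least $1-\varepsilon$:

$$
u_t\in\mathcal K\ \text{ and }\ \|D_t\|\le r_t\ \text{ for all }t,\qquad D_t/r_t\to0.
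$$

If also $r_t\to0$ and $\ell$ has only one stationary point $u^*$ in $\mathcal K$, then $W_t\to\mathbf 1u^{*\top}$ almost surely on this event.

The theorem places no sign condition on $A(u^*)$. If this matrix has a negative eigenvalue, the limit is a strict saddle, because the Hessian acts on spreads by $D\mapsto DA(u^*)$.

**Theorem 2 (Optimality).** Suppose $\nabla\ell(u^*)=0$ and $A(u^*)$ has a negative eigenvalue. Put $W^*=\mathbf 1u^{*\top}$.

**(a) Divisibility.** Suppose $m\mid k$. Suppose also that every $h_B(u^*)$ has nonconstant layers and distinct $q$-th and $(q+1)$-st largest absolute Z-scores. For each $R$ there is $c>0$ such that, for every $c$-small schedule and almost every $W_0$,

$$
\mathbb P\Big(\sup_t\|W_t\|\le R\ \text{ and }\ \limsup_t\|W_t-W^*\|<c\Big)=0.
$$

The same conclusion holds for unfiltered SAM, with no condition on the $h_B(u^*)$.

**(b) Initial spread.** Let $\Pi$ project onto the span of the eigenvectors of $A(u^*)$ with negative eigenvalues. For every $k$ and all $\vartheta,\varepsilon\in(0,1)$, there are $c,\rho,C_1>0$ with the following property. If the schedule is $c$-small and

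$$
\|D_0\Pi\|\ge\max\{\vartheta\|D_0\|,\,C_1r_0\},
$$

then with probability at least $1-\varepsilon$ some iterate satisfies $\|W_t-W^*\|>\rho$.

At a saddle covered by both theorems, the spread needed to leave a fixed small neighborhood along the unstable directions is therefore $\Theta(r_0)$.

## 4 Results on Two-Layer Networks

**Settings.** Consider

$$
f_W(x)=\sum_{j=1}^m\phi(\langle w_j,x\rangle),\qquad L_i(W)=\tfrac12(f_W(x_i)-y_i)^2,
$$

with $n\ge3$ and $W$ treated as one layer. Write $\bar h$ for the average entry of a vector $h$. We call the inputs **regular** if the following hold.

- **(I1)** Any $n$ inputs are linearly independent.
- **(I2)** For each $i$, the numbers $|x_{ip}-\bar x_i|$, $1\le p\le n$, are distinct.
- **(I3)** Every nonzero linear combination $h$ of at most $b$ inputs has at least $q+1$ entries with $|h_p-\bar h|>|\bar h|$.

**Lemma 4.** Fix $b$ and $Q_p\in(0,1)$. If $n\to\infty$, $N\ge n$ and $\log N=o(n)$, then independent standard Gaussian inputs are regular with probability tending to one, uniformly in $m$.

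**Results.** The first application starts from a small random initialization. Proofs for this section are in Appendix D.

**Corollary 1.** Let $\phi(z)=\alpha z+\log(1+e^z)$ with $\alpha>0$. Suppose the inputs are regular and $N\ge\max\{2n,n+b\}$. For almost every label vector, the following hold.

1. Suppose $m\nmid k$ and fix $\varepsilon>0$. There is $c>0$ such that, for every $c$-small schedule and almost every $W_0$ with $\|W_0\|\le cr_0$, with probability at least $1-\varepsilon$ we have $\|D_t\|\le r_t$ for all $t$ and $D_t\to0$.
2. Suppose $\nabla\ell(u^*)=0$, $\nabla^2\ell(u^*)\succ0$, and $A(u^*)$ has a negative eigenvalue. If $m\nmid k$, Theorem 1 applies to arbitrarily small wells around $u^*$. If $m\mid k$, Theorem 2(a) applies.

A point $u^*$ as in part 2 exists for a nonempty open set of label vectors.

The trajectories in Theorem 1 stay in a fixed bounded set. We may therefore modify $\phi$ smoothly to be constant far from the origin without changing them. The losses then have bounded gradients and Hessians, so the smoothness and variance hypotheses in the corollary of [1] hold. Thus its conclusion cannot be strengthened to exclude strict saddles.

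**Hyperparameter Tuning.** The outcome depends on the percentile through $k\bmod m$. For $m=100$, $n=3072$ and $Q_p=0.95$, we get $k=15360$, and the saddles in part 2 attract. Changing to $k=15400$ removes these particular traps.

**Generalization Effect.** The second application duplicates a neuron and adds a little noise, as is done when widening a network [16]. Let $\phi(z)=z^2$ and $y_i=\|x_i\|^2$, and define

$$
\mathcal R(W)=\mathbb E_{x\sim N(0,I)}\big(f_W(x)-\|x\|^2\big)^2.
$$

**Corollary 2.** Let $m\ge n$, $m\nmid k$, $N\ge n(n+5)/2$ and $\psi(V)=V$. Suppose the inputs are regular and no nonzero quadratic form vanishes on $n(n+1)/2$ of them. Fix $\varepsilon>0$ and $u^\circ$ with $\ell(u^\circ)<\ell(0)$.

There is $c>0$ with the following property. Take a $c$-small schedule with all $\eta_t\le r_0$, and let $W_0=\mathbf 1u^{\circ\top}+r_0^2Z$, where $Z$ is an independent standard Gaussian matrix. With probability at least $1-\varepsilon$,

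$$
\text{SAM:}\quad\mathcal R(W_t)\to0,\qquad\qquad\text{ZSharp:}\quad\liminf_t\mathcal R(W_t)\ge\frac23\Big(1-\frac1n\Big)\mathcal R(0).
$$

The condition on quadratic forms holds almost surely for Gaussian inputs. The condition on $u^\circ$ holds for every sufficiently short nonzero vector.

## 5 Conclusion

A percentile threshold turns the permutation symmetry of a network into ties, and splitting those ties can merge neurons that SAM would separate. Under our assumptions, this occurs at arbitrarily small steps and radii, and at the saddles considered here it is decided by whether $m$ divides $k$.

The results use SGD as the base optimizer. Theorem 1 allows several layers, but we verify its assumptions only for one trained layer. Our constants depend on the data, the batch size and $\delta$, and are not optimized. We therefore make no claim about the AdamW experiments in [1]. We also leave open whether a choice with $m\mid k$ can be trapped at points where only some neurons coincide.

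# Appendix

## A Overview

This informal calculation shows the mechanism for two neurons and one column.

**(A) Nearly tied gradients.** At spread $(d,-d)$, the gradient entries are approximately $(h+ad,\,h-ad)$. At a saddle, $a<0$.

**(B) Filtering.** If the threshold splits this pair, Assumption 2 makes the filter keep the entry of larger magnitude. The choice depends on the sign of $had$, however small $d$ is.

**(C) Descent.** Evaluating the gradient at the perturbed point gives

$$
d^+\approx d+\eta|a|d-\tfrac12\eta r|ah|\operatorname{sign}(d).
$$

The last term dominates the repulsion when $|d|<r|h|/2$. Assumption 3 ensures that different batches supply such a term in every direction.

## B Related Works

Convergence of SAM is studied in [3, 5, 6], and that of masked variants in [1, 4]. On nonconvex losses, these works bound the gradient norm or identify floors for it. Our obstruction persists when the iterates converge exactly to a stationary point.

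The closest trapping results are [7] and [9]. Kim et al. [7] show that an index-one saddle with negative eigenvalue $-\gamma$ attracts unnormalized SAM when $r>1/\gamma$. They also note that normalization makes the effective radius large where the gradient is small. See also [8]. Chen et al. [9] show, in a diffusion model, that SGD noise can merge neurons when it outweighs the negative curvature. Theorem 1 needs no lower bound on the radius or the step size, and Theorem 2(a) identifies the filter as the cause.

The symmetric saddles and the splitting matrix come from [13–15]. Pemantle's avoidance theorem [12] requires noise in the unstable directions, which is absent for SGD when the neurons coincide. Qiu et al. [11] prove avoidance without such noise by a pathwise argument. Theorem 2(a) is of that kind. We include a proof for completeness and claim no novelty for the method.

Two other ideas inform the construction. Explicit penalties based on sorted magnitudes tie parameters together [18, 19], and a nonsmooth saddle can attract a set of positive measure under subgradient dynamics [17]. Here the loss is smooth and has no penalty, and the filter creates the discontinuity. Global convergence of gradient flow for wide quadratic networks is known [20]. Corollary 2 uses a direct argument for SAM based on the standard log-determinant divergence.

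## C Theoretical Analysis: Proofs of Collapse and Avoidance

Constants $C$ and $O(\cdot)$ may depend on the loss, $b$, $k$, $\delta$, $\kappa$ and the bounded region under consideration. They do not otherwise depend on the schedule.

### Proof of Lemma 1

Expand $G_B$ around $\mathbf 1u^\top$. Since the rows of $D$ sum to zero, the Hessian maps $D$ to $DA_B(u)$. Hence

$$
G_B(W)=\mathbf 1h_B(u)^\top+DA_B(u)+O(\|D\|^2).
$$

Apply $P$, using $P\mathbf 1=0$ and $PD=D$. ∎

### Proof of Lemma 2

Fix a batch and write $G=G_B(W)$ and $h=h_B(u)$. Let $S_p$ be the set of rows kept in column $p$. By Lemma 1,

$$
\langle DA_B(u),F(G)\rangle=\sum_pT_p+O(\|D\|^2),\qquad T_p=h_p\sum_{j\in S_p}(PG)_{jp}.\tag{2}
$$

Call column $p$ *split* if $0<|S_p|<m$. The columns of $PG$ sum to zero, so $T_p=0$ unless $p$ is split.

**Signs in a split column.** We claim that some $c_1>0$ has the following property. If $h\ne0$ lies in the cone of Assumption 2 and

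$$
\|G-\mathbf 1h^\top\|\le c_1\|h\|,\tag{3}
$$

then in every split column $p$, with layer $l$, all the numbers $G_{jp}-\mu_l(G)$ have the same nonzero sign as $h_p$.

Suppose not. Z-scores are invariant under positive scaling, so there is a sequence of counterexamples with $\|h\|=1$ and $\|G-\mathbf 1h^\top\|\to0$. Pass to a subsequence on which $p$ is fixed and $h$ converges to a unit vector $h'$ of the cone.

Every $\sigma_l(h')$ is positive, so the Z-scores converge and the threshold tends to $\theta(h')$. A split column has an entry above the threshold and an entry not above it. Therefore $|z_p(h')|=\theta(h')$, and

$$
|h'_p-\mu_l(h')|=\theta(h')\sigma_l(h')>|\mu_l(h')|.\tag{4}
$$

Thus $h'_p$ and $h'_p-\mu_l(h')$ have the same nonzero sign. These signs hold far along the sequence, a contradiction.

**Every batch is nearly nonnegative.** Under (3), the kept entries of a split column are those with the largest values of $\operatorname{sign}(h_p)G_{jp}$.

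For a zero-sum vector $v\in\mathbb R^m$, the sum of its $j$ largest entries is concave in $j$. It vanishes at $j=0$ and $j=m$ and has maximum $\|v\|_1/2$. It is therefore at least $\|v\|/(2m)$ for $0<j<m$. Consequently, each split column satisfies

$$
T_p\ge\frac{|h_p|}{2m}\|PG\mathbf e_p\|\ge0.\tag{5}
$$

If $h=0$ or (3) fails, Lemma 1 gives $\|h\|=O(\|D\|)$, and every $T_p$ is $O(\|D\|^2)$. In all cases,

$$
\langle DA_B(u),F(G)\rangle\ge-C\|D\|^2.\tag{6}
$$

**Some batches are strictly positive.** Let $\mathcal N$ be the set of points where one of the finitely many functions

$$
W\mapsto G_B(W)_{jp}-G_B(W)_{j'p},\qquad j\ne j',
$$

vanishes and has nonzero gradient. It is a finite union of smooth hypersurfaces, so it is null.

Fix $u'\in\mathcal K$. Choose $n$ pairs $(B,p)$ from Assumption 3 whose vectors $A_B(u')\mathbf e_p$ form a basis. Their batches are distinct, since a vector has at most one critical column. For one such pair, take $W\notin\mathcal N$ close to $\mathbf 1u'^\top$, with $u\in\mathcal K$.

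By continuity, exactly $q$ columns have all their absolute Z-scores above those of column $p$, and the remaining columns have all theirs below. At $\mathbf 1u'^\top$, the derivative of $G_{jp}-G_{j'p}$ along a spread $D$ is the difference of entries $j$ and $j'$ of $DA_B(u')\mathbf e_p$. This is a nonzero functional of $D$. Since $W\notin\mathcal N$, the entries of column $p$ are distinct.

Inequality (4) holds for a critical column. So these entries lie on one side of the layer mean, and $|h_p|$ is bounded below near $u'$. Hence exactly $s$ of them are kept. As $m\nmid k$, the column is split. Condition (3) also holds nearby, because $h_B(u')\ne0$. Now (2), (5) and Lemma 1 give, for some $c_2>0$,

$$
\langle DA_B(u),F(G)\rangle\ge c_2\|DA_B(u)\mathbf e_p\|-C\|D\|^2.
$$

**Putting the bounds together.** The chosen vectors remain a basis near $u'$, so the sum of $\|DA_B(u)\mathbf e_p\|$ over the chosen pairs is at least a constant times $\|D\|$. Each batch has positive probability, and $\psi$ multiplies $F(G)$ by a scalar between two positive constants. Using (6) for the other batches, the expectation in the lemma is at least $c_3\|D\|-C\|D\|^2$ near $\mathbf 1u'^\top$, with $c_3>0$. A finite cover of $\mathcal K$ and a small $d_0$ finish the proof. ∎

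### Proof of Lemma 3

Fix a batch and a binary mask $M$. For small $c$, the map

$$
W\mapsto W-\eta_tG_B\big(W+r_t\psi(M\odot G_B(W))\big)
$$

differs from the identity by a $\frac12$-Lipschitz map on the ball of radius $R$. It is injective there and has a Lipschitz inverse. So the preimage in that ball of a null set is null. At each point, update (1) agrees with one of finitely many such maps, and it has the same property. Induct on $t$. ∎

### Proof of Theorem 1

Put $Y_t=D_t/r_t$. For a constant $y_*\in(0,1]$ chosen below, let $\tau$ be the first time that $u_t\notin\mathcal K$ or $\|Y_t\|>y_*$. There are countably many finite batch sequences. By Lemma 3, for almost every $W_0$, no iterate before $\tau$ lies in the null set of Lemma 2. Write $\mathbb E_t$ for expectation given $B_0,\dots,B_{t-1}$.

**Bounding the spread.** Let $t<\tau$. Since $V_t$ is bounded, the perturbed point has mean $u_t+O(r_t)$ and spread $D_t+r_tPV_t=O(r_t)$. Lemma 1 gives

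$$
\frac{D_{t+1}}{r_t}=Y_t-\eta_t\big[(Y_t+PV_t)A_{B_t}(u_t)+O(r_t)\big].
$$

The bracket is bounded. Also, for $c\le d_0$, Lemma 2 gives

$$
\mathbb E_t\langle Y_t,PV_tA_{B_t}(u_t)\rangle=\mathbb E_t\langle Y_tA_{B_t}(u_t),V_t\rangle\ge\nu\|Y_t\|.
$$

Square the recursion and use $r_t/r_{t+1}\le1+\kappa\eta_t$ to obtain

$$
\mathbb E_t\|Y_{t+1}\|^2\le\|Y_t\|^2-\eta_t\|Y_t\|\big(2\nu-C\|Y_t\|-Cr_t\big)+C\eta_t^2.
$$

The constant $C$ does not depend on $y_*\le1$. Fix $y_*$ with $Cy_*\le\nu/2$, and require $Cc\le\nu/2$. Then

$$
\mathbb E_t\|Y_{t+1}\|^2\le\|Y_t\|^2-\nu\eta_t\|Y_t\|+C\eta_t^2.\tag{7}
$$

Thus $\|Y_{t\wedge\tau}\|^2+C\sum_{i\ge t}\eta_i^2$ is a nonnegative supermartingale. For small $c$, the maximal inequality gives

$$
\mathbb P\Big(\sup_t\|Y_{t\wedge\tau}\|>y_*\Big)\le\frac{c^2+Cc}{y_*^2}\le\frac\varepsilon2.\tag{8}
$$

The supermartingale converges almost surely, and summing (7) shows that $\sum_{t<\tau}\eta_t\|Y_t\|<\infty$ almost surely. Since $\sum_t\eta_t=\infty$, we get $Y_t\to0$ almost surely on $\{\tau=\infty\}$.

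**Bounding the mean.** For $t<\tau$,

$$
u_{t+1}=u_t-\eta_t\big(h_{B_t}(u_t)+O(r_t)\big).
$$

Define

$$
X_t=\sum_{i<t\wedge\tau}\Big(C\eta_i^2-\eta_i\big\langle\nabla\ell(u_i),h_{B_i}(u_i)-\nabla\ell(u_i)\big\rangle\Big).
$$

For a suitable $C$, Taylor's theorem gives

$$
\ell(u_{t+1})-X_{t+1}\le\ell(u_t)-X_t-\eta_t\big(\|\nabla\ell(u_t)\|^2-Cr_t\big).\tag{9}
$$

By Assumption 1 and compactness, there is $\omega>0$ such that $\ell(u^\circ)<\lambda-3\omega$ and $\|\nabla\ell\|\ge\omega$ on $\mathcal K\cap\{\ell\ge\lambda-3\omega\}$.

The martingale part of $X_t$ has total variance at most $Cc$. Hence $X_t$ converges almost surely. For small $c$, Doob's inequality gives $\sup_t|X_t|\le\omega/4$ with probability at least $1-\varepsilon/2$. We may also require that $\ell(u_0)<\lambda-3\omega$, that $Cr_t\le\omega^2$, and that one step changes $\ell$ by at most $\omega/2$.

By (9), the quantity $\ell(u_t)-X_t$ does not increase while $\ell(u_t)\ge\lambda-3\omega$. An excursion above this level starts at most $\omega/2$ above it. On the event just described, it then gains at most $\omega/2$ more. So $\ell(u_t)\le\lambda-2\omega$ for all $t<\tau$.

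The set $\mathcal K\cap\{\ell\le\lambda-2\omega\}$ has positive distance from the complement of $\mathcal K$, while a step has length at most $C\sqrt c$. For small $c$, the mean cannot exit. Together with (8), this gives $\mathbb P(\tau=\infty)\ge1-\varepsilon$.

**Convergence.** If $u^*$ is the only stationary point in $\mathcal K$, it is the unique minimizer of $\ell$ there. Suppose $r_t\to0$ and $\tau=\infty$, and fix $\omega'>0$. The gradient norm is bounded below on $\mathcal K\cap\{\ell\ge\ell(u^*)+\omega'\}$. By (9) and $\sum_t\eta_t=\infty$, the iterates fall below this level infinitely often.

Since $X_t$ converges and $\eta_t\to0$, the same excursion argument gives $\limsup_t\ell(u_t)\le\ell(u^*)+\omega'$. As $\omega'$ is arbitrary, $u_t\to u^*$. ∎

### Proof of Theorem 2

Let $H_t$ be independent, identically distributed, uniformly bounded linear maps on a Euclidean space. Suppose their mean $H$ is symmetric and has a negative eigenvalue. Let $\Pi_-$ project onto its negative spectral subspace, and put

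$$
\Gamma_t=\sum_{i\ge t}\eta_i(H_i-H).
$$

Martingale convergence and Doob's inequality give

$$
\Gamma_t\to0\ \text{almost surely},\qquad\mathbb P\Big(\sup_t\|\Gamma_t\|>\omega\Big)\le\frac{Cc}{\omega^2}.\tag{10}
$$

**Lemma 5.** For each $\vartheta\in(0,1]$ there is $\omega>0$ with the following pathwise property. Suppose that, for all $t\ge T$, we have $\eta_t,\|\Gamma_t\|\le\omega$ and

$$
v_{t+1}=v_t-\eta_t(H_tv_t+\chi_t),\qquad\|\chi_t\|\le\omega(\|v_t\|+\|v_T\|).
$$

If $\|\Pi_-v_T\|\ge\vartheta\|v_T\|>0$, then $v_t$ is unbounded.

*Proof.* Set $\tilde v_t=(I-\Gamma_t)v_t$. The identity $\Gamma_t=\eta_t(H_t-H)+\Gamma_{t+1}$ gives

$$
\tilde v_{t+1}=(I-\eta_tH)\tilde v_t+\eta_t\,O\big(\omega(\|\tilde v_t\|+\|\tilde v_T\|)\big).
$$

Let $a_t=\|\Pi_-\tilde v_t\|$ and $a'_t=\|\tilde v_t-\Pi_-\tilde v_t\|$. Let $-\gamma$ be the negative eigenvalue of $H$ closest to zero. We show by induction that $a_t\ge\vartheta a'_t/2$ and $a_t\ge a_T>0$. For small $\omega$, this holds at $T$.

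Under the induction hypothesis, the error term is at most $C\omega\eta_ta_t$, where $C$ depends on $\vartheta$. Choose $\omega$ with $C\omega\le\gamma/2$ and $\omega\|H\|\le1$. Then

$$
a_{t+1}\ge a_t+\tfrac\gamma2\eta_ta_t,\qquad a'_{t+1}\le a'_t+\tfrac\gamma2\eta_ta_t.
$$

This preserves the hypothesis. Since $\sum_t\eta_t=\infty$, it also gives $a_t\to\infty$. ∎

**Part (a).** Take $H_t=\nabla^2L_{B_t}(W^*)$, and take $\omega$ from Lemma 5 with $\vartheta=1$. Near $W^*$, the mask of each batch is constant. It selects the same $q$ full columns, or every entry in the case of SAM.

Since $\psi$ is Lipschitz and $r_t\le c$, two trajectories that use the same batches and stay within distance $c$ of $W^*$ have a difference satisfying

$$
v_{t+1}=v_t-\eta_t\big(H_tv_t+O(c\|v_t\|)\big).
$$

Choose $c$ so that the error is at most $\omega\|v_t\|$, all $\eta_t\le\omega$, and Lemma 3 applies.

Fix a batch sequence with $\Gamma_t\to0$. Let $\mathcal S_T$ be the Borel set of points whose trajectories, started at time $T$, stay within distance $c$ of $W^*$ forever. For large $T$, Lemma 5 shows that two distinct points of $\mathcal S_T$ cannot differ by a vector in the range of $\Pi_-$. So $\mathcal S_T$ meets each line in one fixed direction at most once, and it is null.

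Lemma 3 and a union over large $T$ show that, for this batch sequence, the event in (a) occurs only for a null set of $W_0$. By (10), this holds for almost every batch sequence. Fubini's theorem gives the claim.

**Part (b).** Work in the space of spreads, with $H_tD=DA_{B_t}(u^*)$, and take $\omega$ from Lemma 5. If all iterates stay within distance $\rho\le1$ of $W^*$, Lemma 1 gives

$$
D_{t+1}=D_t-\eta_t(H_tD_t+\chi_t),\qquad\|\chi_t\|\le C\rho\|D_t\|+Cr_0.
$$

Choose $\rho\le\omega/C$ and $C_1=C/\omega$. Then $\|\chi_t\|\le\omega(\|D_t\|+\|D_0\|)$. For small $c$, (10) shows that the remaining hypotheses of Lemma 5 hold with $T=0$, with probability at least $1-\varepsilon$. On that event $D_t$ would be unbounded, a contradiction. ∎

## D Results on Two-Layer Networks: Proofs

Write $\varrho_i(u)=m\phi(\langle u,x_i\rangle)-y_i$, and let $\phi'_i,\phi''_i$ be the derivatives of $\phi$ at $\langle u,x_i\rangle$. Differentiation gives

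$$
h_B(u)=\frac1b\sum_{i\in B}\varrho_i\phi'_ix_i,\qquad A_B(u)=\frac1b\sum_{i\in B}\varrho_i\phi''_ix_ix_i^\top.
$$

For regular inputs, (I3) gives Assumption 2, with the cone equal to the union of the spans of at most $b$ inputs. Assumption 3 holds at $u$ whenever

$$
\varrho_i\phi'_i\phi''_i\ne0\quad\text{for at least }n\text{ indices }i.\tag{11}
$$

To see this, take the batch $B=(i,\dots,i)$ for such an index. Then $h_B$ is a nonzero multiple of $x_i$. It has a critical column $p$ by (I2), and $x_{ip}\ne0$ by (I3). Thus $A_B\mathbf e_p$ is a nonzero multiple of $x_i$. These vectors span by (I1).

### Proof of Lemma 4

Conditions (I1) and (I2) hold almost surely. For (I3), put $\omega=Q_p/8$ and fix $b$ distinct inputs. After scaling, a combination of them has entries $h_p=\langle\xi_p,a\rangle$, where $\|a\|=1$ and $\xi_1,\dots,\xi_n\in\mathbb R^b$ are independent standard Gaussian vectors. Each slab $\{\xi:|\langle\xi,a\rangle|\le2\omega\}$ has Gaussian measure less than $2\omega$.

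We use the Vapnik–Chervonenkis inequality [21, Theorem 12.5]. For a class of sets with shatter coefficient $S(n)$, the probability that some empirical frequency over $n$ independent samples differs from its probability by more than $\omega$ is at most $8S(n)e^{-n\omega^2/32}$. A slab is an intersection of two half-spaces, so here $S(n)\le(n+1)^{2b+2}$.

Take a union bound over the choices of inputs. Except with probability $8N^b(n+1)^{2b+2}e^{-n\omega^2/32}$, every such $h$ has at least $(1-3\omega)n$ entries with $|h_p|>2\omega$. Also,

$$
|\bar h|\le\sqrt b\max_i|\bar x_i|\le\omega
$$

except with probability $2Ne^{-n\omega^2/(2b)}$. Those entries then satisfy $|h_p-\bar h|>|\bar h|$. Both failure probabilities tend to zero, and $q+1\le(1-Q_p)n+2\le(1-3\omega)n$ for large $n$. ∎

### Proof of Corollary 1

**Collapse.** The activation is a diffeomorphism of $\mathbb R$ with $\phi',\phi''>0$. The equation $\varrho_i(u)=0$ reads $\langle u,x_i\rangle=\phi^{-1}(y_i/m)$. For almost every label vector, no $n+1$ of these equations have a common solution. Since $N\ge2n$, condition (11) holds at every $u$.

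The function $\ell$ is coercive. By Sard's theorem, it has a regular value $\lambda>\ell(0)$. Theorem 1 with $\mathcal K=\{\ell\le\lambda\}$ and $u^\circ=0$ proves part 1. For the first claim in part 2, use the component containing $u^*$ of a sublevel set slightly above $\ell(u^*)$.

**No other ties.** Let $\mathcal A=\{a\in\mathbb R^N:\sum_ia_ix_i=0\}$, which has dimension $N-n$. A point $u$ is stationary exactly when $(\varrho_i\phi'_i)_i\in\mathcal A$. Equivalently, for some $a\in\mathcal A$,

$$
y_i=m\phi(\langle u,x_i\rangle)-a_i/\phi'_i\quad\text{for all }i.\tag{12}
$$

At such a point, $h_B=\frac1b\sum_{i\in B}a_ix_i$. A tie between two absolute deviations of $h_B$ forces one of finitely many homogeneous linear equations in $a$.

None of these equations holds on all of $\mathcal A$. Indeed, set $a_i=1$ for one $i\in B$, set the other coefficients in $B$ to zero, and cancel $x_i$ using $n$ inputs outside $B$. Then $h_B$ is a nonzero multiple of $x_i$, which has no ties by (I2).

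The pairs $(u,a)$ with a tie therefore lie in finitely many subspaces of dimension $N-1$. Their image under the smooth map (12) is null. For all other labels, Theorem 2(a) applies when $m\mid k$.

**Existence of the saddles.** Fix any $u$, and take a nonzero $a\in\mathcal A$ supported on the first $n+1$ inputs. By (I1), $a_1\ne0$. For the labels (12),

$$
A(u)=\frac1N\sum_ia_i\frac{\phi''_i}{\phi'_i}x_ix_i^\top,\qquad\nabla^2\ell(u)=\frac mN\sum_i(\phi'_i)^2x_ix_i^\top+A(u).
$$

Choose nonzero vectors $v\perp x_2,\dots,x_n$ and $v'\perp x_3,\dots,x_{n+1}$. Only $i=1$ contributes to $v^\top A(u)v'$, and that contribution is nonzero by (I1). Hence $A(u)\ne0$.

Changing the sign of $a$ if necessary gives $A(u)$ a negative eigenvalue. Scaling $a$ down makes $\nabla^2\ell(u)$ positive definite. By the implicit function theorem, a stationary point with both properties exists for all nearby labels. ∎

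### Proof of Corollary 2

Put $\Sigma=W^\top W$. Gaussian fourth moments give

$$
\mathcal R(W)=2\|\Sigma-I\|^2+\big(\operatorname{tr}(\Sigma-I)\big)^2,\qquad\mathcal R(0)=n(n+2).
$$

**ZSharp.** The function $\ell$ is coercive. Take a regular value $\lambda\in(\ell(u^\circ),\ell(0))$ and put $\mathcal K=\{\ell\le\lambda\}$. Then $0\notin\mathcal K$.

For $u\in\mathcal K$, at most $n-1$ inputs are orthogonal to $u$. Fewer than $n(n+1)/2$ of the residuals $\varrho_i=x_i^\top(muu^\top-I)x_i$ vanish. Hence (11) holds. As $r_0\to0$, the initialization meets the conditions of Theorem 1 with probability tending to one.

For small $c$, with probability at least $1-\varepsilon/2$, the sequence $\Sigma_t$ is therefore bounded and all its limit points have rank one. If such a matrix has nonzero eigenvalue $\zeta$, its risk is

$$
2(\zeta-1)^2+2(n-1)+(\zeta-n)^2\ge\tfrac23(n-1)(n+2).
$$

This is the stated lower bound.

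**A potential for SAM.** For $\Sigma\succ0$, define

$$
\Psi(W)=\operatorname{tr}\Sigma-\log\det\Sigma.
$$

Then $\Psi\ge\max\{n,\frac12\operatorname{tr}\Sigma\}$, and $\Psi\to n$ implies $\Sigma\to I$. The matrix $W_0$ has full column rank almost surely. Put $\Lambda=2\Psi(W_0)$, and suppose for now that all $(\eta_t+r_t)\Lambda$ are below a small constant depending only on the inputs.

Consider one step from a point with $\Psi(W)\le\Psi(W_0)$, so that $\operatorname{tr}\Sigma\le\Lambda$. Constants in this calculation depend only on the inputs and $b$. With $e_i=x_i^\top(\Sigma-I)x_i$,

$$
G_B(W)=WK,\qquad K=\frac2b\sum_{i\in B}e_ix_ix_i^\top,\qquad\|K\|\le C\sqrt{L_B}\le C'\Lambda.
$$

The perturbed point is $W(I+rK)$. Its residuals are $e'_i=e_i+O(r\Lambda\sqrt{L_B})$. Let $K'$ be the matrix formed from these residuals. The next iterate is

$$
W^+=W(I-\eta J),\qquad J=(I+rK)K',\qquad\|J\|\le C\sqrt{L_B}.
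$$

Since $\eta\|J\|\le\frac12$, full rank is preserved. Expanding the trace and the log-determinant gives

$$
\Psi(W^+)-\Psi(W)=-2\eta\operatorname{tr}\big((\Sigma-I)J\big)+O(\eta^2\Lambda L_B).
$$

Moreover,

$$
\operatorname{tr}\big((\Sigma-I)J\big)=\frac2b\sum_{i\in B}e_ie'_i+O(r\Lambda L_B)=4L_B+O(r\Lambda L_B).
$$

By induction, every sample path satisfies

$$
\Psi(W_{t+1})\le\Psi(W_t)-4\eta_tL_{B_t}(W_t).
$$

Taking expectations given $W_0$ shows that $\sum_t\eta_tL(W_t)<\infty$ almost surely. Hence $\liminf_tL(W_t)=0$. The condition on quadratic forms gives $L(W)\ge c'\|\Sigma-I\|^2$ for some $c'>0$, so $\Sigma_t\to I$ along a subsequence. Since $\Psi(W_t)$ is monotone, it tends to $n$. Thus $\Sigma_t\to I$ and $\mathcal R(W_t)\to0$.

**The initial potential.** The determinant of $\Sigma_0$ is the product of the squared distances of each column of $W_0$ from the span of the preceding columns. Since $m\ge n$, some unit vector is orthogonal to that span. Given the preceding columns, the component of the next column along this vector is Gaussian with standard deviation $r_0^2$. Each distance is therefore at least $r_0^3$, except with probability at most $r_0$.

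Hence $\Psi(W_0)\le C+6n\log(1/r_0)$ with probability tending to one as $r_0\to0$. On this event, $\eta_t\le r_0$ gives

$$
\sup_t\,(\eta_t+r_t)\Lambda=O\big(r_0\log(1/r_0)\big).
$$

For small $c$, the smallness condition used above thus holds with probability at least $1-\varepsilon/2$. A union bound with the ZSharp event completes the proof. ∎
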